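\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\end{quote}}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\R{\mathbb R}\def\P{{\rm P}}\def\E{{\rm E}}\def\eps{\epsilon}
\def\M{{\cal M}}\def\Vol{{\rm Vol}}\def\Loss{{\rm Loss}}
\def\Rank{{\rm Rank}}\def\LR{{\rm LR}}\def\PE{{\rm PE}}

\begin{document}
\title{\bf The Loss Rank as a Prediction Error:\\ Oracle Inequalities for Arbitrary Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The loss rank principle selects the regressor for which the data sets fitted at least as well as the observed one occupy the smallest volume.
It is intended for black boxes, but its guarantees in regression have been confined to linear projections.
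We show that, for every regressor and every loss function, the squared radius of the ball with this volume bounds the prediction error of an estimator defined by optimal transport.
The noise is Gaussian with unknown variance, and the leading constant is 1, which is optimal.
This gives an oracle inequality for the principle with no penalty constant and no regularity condition on the regressors.
A second estimator gives a counterpart for independent errors with arbitrary unknown symmetric densities.
For least squares over convex sets, including the constrained Lasso, we show that simply rescaling the residual achieves the square root of the transport rate, and in general no better.
\end{abstract}

\begin{keywords}
Model selection, loss rank principle, optimal transport, oracle inequality, unknown variance
\end{keywords}

\section{Introduction}
A basic task in regression is to choose among fitting procedures of different flexibility.
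We observe $y=\mu+\eps\in\R^n$ at fixed design points and have several regressors, each of which maps $y$ to a fitted vector.
Training error favors the most flexible one, so it has to be corrected.
Most corrections use the inner structure of the regressor, the noise level, or both.
The unbiased risk estimate of \cite{Stein}, for example, needs the variance and a weakly differentiable fit.

The {\it loss rank principle} (LoRP) of \cite{Hutter} and \cite{HT} needs neither.
It measures the volume of the fictitious responses that a regressor fits at least as well as $y$, and it picks the regressor with the smallest volume.
\cite{HT} proved consistency and efficiency results for subset selection.
\cite{Tran} used LoRP to choose among the subsets on a Lasso path and proved consistency for a fixed number of covariates.
These proofs rest on the explicit loss rank of a linear projection.
As \cite{Tran} notes, a fit on a subset chosen from the data is not really linear in $y$, and the subset is therefore treated as fixed.
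For a nonlinear regressor the volume has no closed form in general, and to our knowledge nothing has connected it to statistical accuracy.
The question behind this line of work is thus still open: what does a small loss rank guarantee?

Other general theories do not answer it.
Risk bounds in terms of code length \citep{BC,Zhang,GM} concern estimators defined by a given likelihood or empirical risk, and their fast rates involve an inflated penalty or a learning rate.
Mixing and selection of least squares fits \citep{LB,Giraud,BGH09} concern linear subspaces.
\cite{BGH14} select among arbitrary estimators with unknown variance, but measure complexity by the distance to a prescribed list of subspaces.
\cite{Mourtada} relates volumes of neighborhoods of a set to its coding regret under a known Gaussian noise.

Our main result is that the loss rank is, on the right scale, a bound on prediction error.
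Let $R$ be the radius of the ball whose volume is the loss rank.
From the fictitious data alone we construct an estimator $\hat\mu$ such that, under Gaussian noise of unknown variance,
\begin{equation}\label{informal}
\|\hat\mu-\mu\|^2+\|\eps\|^2\le R^2+\text{a lower-order term}.
\end{equation}
The last term is of lower order than the excess $R^2-\|\eps\|^2$ itself, once that excess is large compared with the noise variance.
So \eqref{informal} yields fast rates with a sharp constant.
It holds for every measurable regressor and loss, and LoRP is exactly the rule that minimizes $R$.

The estimator treats as noise the image of $y$ under the optimal transport map from the fictitious data to a ball.
For a symmetric linear smoother this is the original fit with a rescaled residual.
In general some change of the fit is unavoidable, because LoRP sees a regressor only through its loss.
Two further results complete the picture.
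One removes the Gaussian assumption, which addresses the aim of \cite{HT} to work without a noise model.
The other determines how far rescaling alone can go for convex least squares.

Transport to a ball comes from Gromov's proof of the isoperimetric inequality \citep{MS}, and our main tool is the interpolation inequality of \cite{McCann97}.
The bound is a relative of the transport inequality of \cite{Talagrand}.
\cite{GS} also denoise by optimal transport, but their target is the law of the signal, whereas ours is the shape of the noise.

Section \ref{secLoRP} recalls LoRP and defines the estimator.
Section \ref{secMain} states the results, Section \ref{secEx} gives examples, and Section \ref{secCon} concludes.
The longer proofs are in the appendix.

\section{The loss rank principle}\label{secLoRP}
Let $n\ge2$, let $B$ be the Euclidean unit ball of $\R^n$, and let $v_n=\Vol(B)$.
A model $M$ is a regressor together with a loss function.
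We write $\Loss_M(y)$ for its training loss when it is run on $y$, and we allow this to be any Borel function of $y$.
The loss rank and its logarithmic version are
\[
\Rank_M(y)=\Vol\{y'\in\R^n:\Loss_M(y')\le\Loss_M(y)\},\qquad
\LR_M(y)=\log\frac{\Rank_M(y)}{v_n}.
\]
Given a finite class $\M$, LoRP selects a minimizer $\hat M$ of $\LR_M(y)$.

We round the loss rank up. For integers $j$ put
\[
A_j=\{y':\LR_M(y')\le j\},\qquad J=J_M=\lceil\LR_M(y)\rceil,\qquad \PE_M=e^{2J_M/n}.
\]
Then $y\in A_J$, and $\PE_M$ is the squared radius in \eqref{informal} up to a factor $e^{2/n}$.
The model $\hat M$ also minimizes $J_M$ and $\PE_M$.

Every Borel set of finite positive volume admits an almost everywhere unique gradient of a convex function that carries its uniform distribution to the uniform distribution on the centered ball of equal volume \citep{Brenier,McCann95}.
Let $T_j$ be this map for $A_j$. The {\it transport fit} of $M$ is
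\begin{equation}\label{fit}
\hat\mu_M=y-T_J(y).
\end{equation}
It involves no noise level and no tuning constant.

\begin{lemma}\label{lem}
We have $\Vol(A_j)\le v_ne^j$. If $\Vol(A_j)>0$, then $\|T_j\|\le e^{j/n}$ a.e.\ on $A_j$, and for every $0<h<1$ and every Borel set $C$,
\begin{equation}\label{expand}
\Vol\{y'\in A_j:(1-h)y'+hT_j(y')\in C\}\le\Vol(C).
\end{equation}
\end{lemma}
\begin{proof}
The set $A_j$ is an increasing union of sublevel sets of $\Loss_M$, each of volume at most $v_ne^j$. This gives the first two claims.
\citet[Section 2]{McCann97} proved that if the gradient $T$ of a convex function carries one probability density bounded by $a$ to another such density, then $(1-h)\,{\rm id}+hT$ carries the first to a density bounded by $a$.
Take $a=1/\Vol(A_j)$.
\end{proof}

The reason for \eqref{expand} is that the eigenvalues $t_i$ of $\nabla T_j$ are positive with product 1, so that $\prod_i(1-h+ht_i)\ge\prod_it_i^h=1$.
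When $y$ has a density, the events $J=-\infty$ and $\Vol(A_J)=0$ have probability zero, and we ignore them.

For a linear regressor $\hat y=My$, the loss used by \cite{Tran} is $y^\top S_\alpha y$, where $S_\alpha=(I-M)^\top(I-M)+\alpha I$ is positive definite.
The sets $A_j$ are then ellipsoids, and
\begin{equation}\label{linear}
\begin{aligned}
\LR_M&=\tfrac n2\log(y^\top S_\alpha y)-\tfrac12\log\det S_\alpha,\\
\hat\mu_M&=y-(\det S_\alpha)^{-1/(2n)}S_\alpha^{1/2}y.
\end{aligned}
\end{equation}
If $M$ is symmetric with eigenvalues below 1 and $\alpha=0$, this is $y-c(y-\hat y)$ with $c=\det(I-M)^{-1/n}$.

No general theorem can hold for the regressor's own fit.
Let $n$ be even and let $U$ be an orthogonal matrix with $U^\top=-U$.
The regressors $\hat y=0$ and $\hat y=y-Uy$ have the same squared loss on every data set.
At $\mu=0$ the first is exact, while the second has error at least $\|\eps\|^2$ however its residual is rescaled.
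Both have transport fit $0$.

\section{The LR criterion for arbitrary regressors}\label{secMain}
Let $\M$ be a countable class, fixed before $y$ is seen, with weights $\pi_M>0$ of sum at most 1.
The weights appear only in the bounds. For a class of $N$ models we take $\pi_M=1/N$.
Statements about all $M$ refer to those with finite loss rank at $y$.
We use one of the following assumptions at a time.
\begin{itemize}
\item[(A1)] The vector $\eps$ has a density that is a nonincreasing function of $\|\eps\|$.
\item[(A2)] The errors $\eps_i$ are independent, with even densities $f_i$.
\end{itemize}
Both hold for $N(0,\sigma^2I_n)$. The densities are never assumed to be known.

\subsection{The loss rank bounds the prediction error}
\begin{theorem}[Loss rank and prediction error]\label{main}
Let $0<h\le\frac12$ and $0<\delta<1$.

(a) Under (A1), with probability at least $1-2\delta$, all $M\in\M$ satisfy
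\begin{equation}\label{hp}
(1-h)\|\hat\mu_M-\mu\|^2\le(1+h)\big(\PE_M-\|\eps\|^2\big)+\frac{3s^2}{nh}\log\frac{3}{h^2\delta\pi_M},
\end{equation}
where $s^2=\delta^{-2/n}\|\eps\|^2$.

(b) If $\eps\sim N(0,\sigma^2I_n)$, the class has $N$ models and $\E\min_M\PE_M<\infty$, then the model selected by LoRP satisfies
\begin{equation}\label{oracle}
(1-h)\,\E\|\hat\mu_{\hat M}-\mu\|^2\le(1+h)\Big(\E\min_M\PE_M-n\sigma^2\Big)+\frac{6\sigma^2}{h}\log\frac{9N}{h^2}.
\end{equation}
\end{theorem}

The proof compares the true noise $\eps$ with the estimated noise $T_J(y)$.
If they are far apart, their weighted average is much shorter than a typical noise vector.
By \eqref{expand}, the data sets for which this happens have little volume.

\paradot{Comments}
The parameter $h$ is not used by the estimator and can be optimized.
If $\E\min_M\PE_M-n\sigma^2$ is of larger order than $\sigma^2\log(2N)$, then \eqref{oracle} reads
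\begin{equation}\label{sharp}
\E\|\hat\mu_{\hat M}-\mu\|^2\le(1+o(1))\Big(\E\min_M\PE_M-n\sigma^2\Big).
\end{equation}
If $\log N=o(n)$, then \eqref{hp} gives, uniformly in $M$,
\[
\|\hat\mu_M-\mu\|^2+n\sigma^2\le(1+o_\P(1))\,\PE_M
\]
under Gaussian noise.
The left side is the expected squared error in predicting a fresh response vector, and the right side is observable.

These bounds cannot be improved.
Take the regressor $\hat y=0$ with squared loss, let $\sigma=1$, and draw $\mu$ from $N(0,tI_n)$.
On average, $\PE_M-n$ equals $nt+O(1)$.
Every estimator, even one that knows $\sigma$, has average risk at least the Bayes risk $nt/(1+t)$.
Letting $t\to0$ shows that the constant 1 in \eqref{sharp} is optimal.
With unknown variance the bound is also tight for each $t$.
Indeed, $y$ has the marginal law of pure noise of variance $1+t$.
An estimator with risk $o(n)$ under pure noise therefore has average risk $nt+o(n)$ here.

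\subsection{Unknown noise distributions}
For i.i.d.\ errors with finite variance $\sigma^2$ and finite entropy, Theorem \ref{main} is special to the Gaussian law.
The loss $-\sum_i\log f_i(y_i-\mu_i)$ has rank at most $1/\prod_if_i(\eps_i)$.
Hence $\PE_M/n$ is asymptotically at most the entropy power of the errors, which is below $\sigma^2$ for every other law.
In general the loss rank should be compared with
\[
\ell=-\sum_{i=1}^n\log f_i(\eps_i)-\log v_n .
\]
We measure errors by the squared Hellinger distance induced by the noise,
\[
H_i(t)=1-\int\sqrt{f_i(u-t)f_i(u+t)}\,du .
\]
This is $1-e^{-t^2/(2\sigma^2)}$ for $N(0,\sigma^2)$, and $\min(|t|/\sigma,1)$ for the uniform law on $[-\sigma,\sigma]$.

Let $q_{j,i}$ be the conditional density of the $i$th coordinate of a uniform point of $A_j$, given that its earlier coordinates are $y_1,\dots,y_{i-1}$.
Where this is undefined we use any fixed density.
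The {\it symmetry fit} $\check\mu_M$ has as its $i$th coordinate the smallest maximizer of
\begin{equation}\label{sym}
m\mapsto\int\sqrt{q_{J,i}(m+u)\,q_{J,i}(m-u)}\,du .
\end{equation}
This is a convolution of two $L^2$ functions, evaluated at $2m$.
It is therefore continuous and vanishes at infinity, so the maximizer exists.

\begin{theorem}[LoRP without a noise model]\label{free}
Under (A2), with probability at least $1-\delta$, all $M\in\M$ satisfy
\begin{equation}\label{hell}
\sum_{i=1}^nH_i(\check\mu_{M,i}-\mu_i)\le8(J_M-\ell)+16\log\frac{(|J_M|+4)^2}{\delta\pi_M}.
\end{equation}
\end{theorem}

\paradot{Comments}
The right side is nondecreasing in $J_M$, so with equal weights LoRP again minimizes the bound.
The errors may be heteroscedastic and need not have moments.
The bound is useful when the class contains a loss suited to the noise, and it thereby supports the proposal of \cite{HT} to select the loss function by LoRP.
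The proof combines the sequential use of a code \citep{Barron} with a Hellinger center of symmetry in the spirit of \cite{Beran}.
Hellinger bounds of this type were obtained by \cite{BBS} for statistical models of controlled dimension. Here the loss rank takes the place of dimension.

\subsection{Convex models}
Let $M$ be least squares over a nonempty compact convex set $K$, so that $\hat y$ is the projection of $y$ on $K$ and $\Loss_M(y)=\|y-\hat y\|^2$.
If $y\notin K$, then $A_J=K+\rho_JB$, where $\rho_J>0$ is determined by $\Vol(A_J)=v_ne^J$.
By analogy with \eqref{linear}, define the {\it rescaled fit}
\[
\tilde\mu_M=y-c_M(y-\hat y),\qquad c_M=e^{J/n}/\rho_J\ge1 .
\]
Rescaling is needed even here.
If $K$ is the ball of radius $\sigma\sqrt n/2$ about $\mu$ and $y\notin K$, then $\PE_M\le e^{2/n}\|\eps\|^2$, but $\|\hat y-\mu\|^2=n\sigma^2/4$.

\begin{theorem}[The square-root law for the rescaled fit]\label{convex}
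(a) Assume (A1), and let $h$, $\delta$ and $s$ be as in Theorem \ref{main}.
With probability at least $1-2\delta$, all convex models $M\in\M$ with $\hat y\ne y$ satisfy
\[
\|\tilde\mu_M-\mu\|^2\le c_M\Big\{8hs^2+\frac7h\big(\PE_M-\|\eps\|^2\big)_++\frac{20s^2}{nh}\log\frac4{\delta\pi_M}\Big\}.
\]
(b) Let $0<\gamma\le1/48$, $\mu=0$ and $\eps\sim N(0,I_n)$.
There is a sequence of convex models for which, with probability tending to 1,
\[
\PE_M\le(1+\gamma)n,\qquad c_M\le3,\qquad \min_{c\in\R}\|y-c(y-\hat y)-\mu\|^2\ge\tfrac17\sqrt\gamma\,n .
\]
\end{theorem}

Suppose that the noise is Gaussian, $\log N=o(n)$, $c_{\hat M}$ is bounded, and $\PE_{\hat M}\le(1+\gamma)n\sigma^2$ with $0<\gamma\le\frac14$.
Part (a) with $h=\sqrt\gamma$ bounds the error of the rescaled fit by $(15c_{\hat M}\sqrt\gamma+o_\P(1))n\sigma^2$.
This fit is therefore consistent when $\gamma$ can be taken arbitrarily small.
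The transport fit achieves $(\gamma+o_\P(1))n\sigma^2$, and part (b) shows that no rescaling closes the gap between $\sqrt\gamma$ and $\gamma$.

\subsection{Large $d$ small $n$}
Let $X$ be any $n\times d$ design matrix.
For $1\le k\le d$, $b>0$ and $1\le p\le\infty$, consider best subset regression with
\[
\Loss(y)=\min\{\|y-X\beta\|_p:\ \|\beta\|_0\le k,\ \|X\beta\|_p\le b\}.
\]
The search over subsets is now part of the regressor, so the exact loss rank accounts for it.
Let LoRP choose among $N$ triples $(k,b,p)$.

\begin{corollary}\label{cor}
Suppose that $\mu=X\beta$ satisfies the constraints of one of the triples. For this triple put
\[
\Gamma=\log\binom dk+k\log\Big(1+\frac{2nb}{\|\eps\|_p}\Big)+2 .
\]
(a) If $p=2$, $\eps\sim N(0,\sigma^2I_n)$, and $\Gamma/n$ and $\log(2N)/\Gamma$ tend to 0 in probability, then
$\|\hat\mu_{\hat M}-\mu\|^2\le(2+o_\P(1))\sigma^2\Gamma$.

(b) If the errors are i.i.d.\ with density proportional to $e^{-|u/\sigma|^p}$ (uniform on $[-\sigma,\sigma]$ for $p=\infty$), then with probability at least $1-\delta$,
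\[
\sum_iH_i(\check\mu_{\hat M,i}-\mu_i)\le8\Gamma+16\log\frac{N(|\ell+\Gamma|+4)^2}{\delta}.
\]
\end{corollary}
\begin{proof}
Let $\rho=\|\eps\|_p$, so that $\Loss(y)\le\rho$, and let $V$ be the volume of the $l_p$ ball of radius $\rho$.
The feasible fits form $\binom dk$ balls of radius $b$ in normed spaces of dimension at most $k$.
Each has a $(\rho/n)$-net of at most $(1+2nb/\rho)^k$ points.
The $l_p$ balls of radius $(1+1/n)\rho$ about these points cover $\{\Loss\le\rho\}$.
Allowing for rounding, we get $v_ne^{J_{\hat M}}\le e^\Gamma V$.
For $p=2$ this says $\PE_{\hat M}\le e^{2\Gamma/n}\|\eps\|^2$, and (a) follows from \eqref{hp} because $h$ and $\delta$ are arbitrary.
In (b) the joint density is nonincreasing in the $l_p$ norm, so $V\prod_if_i(\eps_i)\le1$.
Hence $J_{\hat M}\le\ell+\Gamma$, and \eqref{hell} applies.
\end{proof}

Thus LoRP adapts at once to the sparsity, the noise level and the noise shape, for every design.
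With uniform errors, fixed $\sigma$, and $b$ and $N$ polynomial in $n$, the average truncated {\it absolute} error is $O_\P(k\log(dn)/n)$.

\section{Examples}\label{secEx}
\paradot{Example 1: subsets from a Lasso path}
Let $P$ be a projection of rank $k$, and put $a=\sqrt{\alpha/(1+\alpha)}$. By \eqref{linear},
\[
\hat\mu=(1-a^{1-k/n})Py-(a^{-k/n}-1)(y-Py).
\]
With $\rho=\|y-Py\|^2/\|y\|^2<1-k/n$ and the optimal $\alpha$, the criterion of \cite{Tran} is
\[
e^{2\LR/n}=\|y\|^2\exp\{-{\rm KL}(k/n\,\|\,1-\rho)\}.
\]
Theorem \ref{main} identifies this quantity as a bound on prediction error.
Restrict $\alpha$ to the grid $e^{i/n}$, $i\in\mathbb Z$.
This changes the minimum of $\LR$ by at most $\frac14$, because $|\partial\LR/\partial\log\alpha|\le n/2$.
Give a subset of size $k$ and a grid point $i$ the weight $e^{-|i|/n}/\{3n\,2^{k+1}\binom dk\}$.
Then \eqref{hp} holds for all subsets simultaneously, including those that the Lasso produces from $y$.

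\paradot{Example 2: the exact loss rank of the Lasso}
Let $K_t=\{X\beta:\|\beta\|_1\le t\}$, where the columns $X_j$ have norm at most $\sqrt n$.
The loss rank is $\Vol(K_t+\|y-\hat y\|B)$.
By Urysohn's inequality \citep{Schneider}, the volume radius of a convex body is at most the mean of its support function over the unit sphere.
For $u$ uniform on the sphere this gives
\[
e^{\LR/n}\le\|y-\hat y\|+t\,\E\max_j|X_j^\top u|\le\|y-\hat y\|+t\sqrt{2\log(2d)} .
\]
Let LoRP choose among $N$ radii, one of which has $\mu\in K_t$, and put $\eta=t\sqrt{2\log(2d)/n}$ for that radius.
By \eqref{oracle}, the risk per observation is $O(\sigma\eta+\eta^2+\sigma^2\log(2N)/n)$.
This is the usual design-free Lasso rate, obtained without knowing $\sigma$ or $\|\beta\|_1$.

\paradot{Example 3: a black box with finite output}
Suppose that an algorithm always returns one of $Q$ fixed vectors, as a tree or network of bounded size with quantized parameters does.
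It need not minimize anything.
Under squared loss each sublevel set lies in $Q$ equal balls, so
$\PE_M\le(eQ)^{2/n}\|y-\hat y\|^2$.
The loss rank is thus never worse than counting outputs.
It can be far smaller, since overlapping balls are counted once and data on which the algorithm does badly are not counted.

\section{Conclusions and outlook}\label{secCon}
A small loss rank guarantees accurate estimation, whatever regressor and loss produced it.
Under Gaussian noise it bounds the prediction error of the transport fit with the best possible constant.
Under general symmetric noise its excess over the code length of the noise bounds a Hellinger error.
For convex least squares, rescaling the residual retains the square root of the Gaussian guarantee.

These results concern estimation at the design points and do not assert recovery of the true subset.
They are also not algorithmic.
The transport fit is explicit for linear regressors, but in general both it and the loss rank may be hard to compute.
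Efficient approximations, and a version for random designs, are natural next steps.

\section*{Appendix}
\paradot{A common reduction}
A density satisfying (A1) is a mixture of uniform densities on centered balls.
So we may write $\eps=WU$, where $U$ is uniform on $B$ and $W>0$ is independent of $U$.
Always $\|\eps\|\le W$. Since $\|U\|^n$ is uniform on $[0,1]$,
\begin{equation}\label{radius}
\P(W>s)=\delta .
\end{equation}
Given $W$, the response $y$ is uniform on $\mu+WB$. We write $\P_W$ for this conditional law and put
\[
\tau^2=W^2/n,\qquad R_j=e^{j/n},\qquad \Delta_j=j-n\log W .
\]
For any model, $x\ge0$ and $a>0$, we have
\begin{equation}\label{facts}
\P_W(\Delta_J<-x)\le e^{-x},\qquad 2\tau^2\Delta_j\le R_j^2-W^2,\qquad \sum_{j\in\mathbb Z}e^{-a|\Delta_j|}\le1+\frac2a .
\end{equation}
The first event forces $y\in A_j$ for the largest $j$ with $\Delta_j<-x$, so the first bound follows from Lemma \ref{lem}.
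The second holds because $R_j^2=W^2e^{2\Delta_j/n}$.
The third bounds the sum of a unimodal function by its maximum plus its integral.

We also use the following implication, for $0<b<1$ and any vector $g$ with $\|g\|\le R_j$:
\begin{equation}\label{par}
\|(1-b)\eps+bg\|\ge We^{-\xi/n}\ \Longrightarrow\ (1-b)\|\eps-g\|^2\le R_j^2-W^2+\frac{2\tau^2\xi}{b}.
\end{equation}
It follows from $W^2e^{-2\xi/n}\ge W^2-2\tau^2\xi$, from $\|\eps\|\le W$, and from the identity
\[
\|(1-b)\eps+bg\|^2=(1-b)\|\eps\|^2+b\|g\|^2-b(1-b)\|\eps-g\|^2 .
\]

\begin{proof}[Proof of Theorem \ref{main}]
Fix $M$, $W$ and $x\ge0$, and let $\xi_j=x+h^2|\Delta_j|$.
Apply \eqref{expand} with $C$ the ball of radius $We^{-\xi_j/n}$ about $(1-h)\mu$. This gives
\[
\P_W\big(y\in A_j,\ \|(1-h)\eps+hT_j(y)\|<We^{-\xi_j/n}\big)\le e^{-\xi_j}.
\]
By \eqref{facts}, the union of these events over $j$ and of the event $\{\Delta_J<-x\}$ has probability at most $(2+2h^{-2})e^{-x}\le3h^{-2}e^{-x}$.

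Outside this union we can use \eqref{par} with $j=J$, $b=h$ and $g=T_J(y)$.
Since $\eps-T_J(y)=\hat\mu_M-\mu$,
\[
(1-h)\|\hat\mu_M-\mu\|^2\le\PE_M-W^2+\frac{2\tau^2x}{h}+2h\tau^2|\Delta_J| .
\]
Moreover $|\Delta_J|\le\Delta_J+2x$, so by \eqref{facts} the last term is at most $h(\PE_M-W^2)+4h\tau^2x$.
As $4h\le1/h$, we conclude that
\begin{equation}\label{core}
\P_W\Big((1-h)\|\hat\mu_M-\mu\|^2>(1+h)(\PE_M-W^2)+\frac{3\tau^2x}{h}\Big)\le\frac{3e^{-x}}{h^2}.
\end{equation}

For (a), take $x=\log\{3/(h^2\delta\pi_M)\}$ and sum over $M$. Then use $\|\eps\|\le W$ and \eqref{radius}.

For (b), let
\[
Z=\frac{h}{3\tau^2}\Big\{(1-h)\|\hat\mu_{\hat M}-\mu\|^2-(1+h)(\PE_{\hat M}-W^2)\Big\}.
\]
By \eqref{core}, $\P_W(Z>x)\le3Nh^{-2}e^{-x}$ for all $x\ge0$.
Integrating gives $\E(Z_+\mid W)\le1+\log(3N/h^2)\le\log(9N/h^2)$.
Since $\E\|U\|^2=n/(n+2)$, we have $\E W^2=(n+2)\sigma^2$ and $\E\tau^2\le2\sigma^2$.
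Multiply $Z$ by $3\tau^2/h$, take expectations, and use $\PE_{\hat M}=\min_M\PE_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
Fix $M$ and a level $j$ with $\Vol(A_j)>0$.
Consider the unit vectors $u_i=\sqrt{q_{j,i}}$ and $g_i=\sqrt{f_i(\cdot-\mu_i)}$ of $L^2(\R)$, and let $a_i=\langle u_i,g_i\rangle$.
Both $u_i$ and $a_i$ depend only on $y_1,\dots,y_{i-1}$.

\paradot{The conditional densities are close to the truth}
Let
\[
Z_j=\prod_{i=1}^n\frac{u_i(y_i)}{g_i(y_i)}\,e^{1-a_i}.
\]
Given the earlier coordinates, the $i$th factor has mean $a_ie^{1-a_i}\le1$.
Hence $\E Z_j\le1$, and $Z_j\le e^x$ with probability at least $1-e^{-x}$.
For almost every $y\in A_j$ we have $\prod_iq_{j,i}(y_i)=1/\Vol(A_j)\ge e^{-j}/v_n$.
On $\{y\in A_j,\ Z_j\le e^x\}$, therefore,
\begin{equation}\label{aff}
\sum_i(1-a_i)\le\tfrac12(j-\ell)+x .
\end{equation}

\paradot{Their centers are close to $\mu$}
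Let $F_m$ be the isometry of $L^2(\R)$ given by reflection about $m$.
The maximizer $m_i$ of \eqref{sym} at level $j$ minimizes $\|u_i-F_mu_i\|$.
As $F_{\mu_i}g_i=g_i$,
\[
\|u_i-F_{m_i}u_i\|\le\|u_i-F_{\mu_i}u_i\|\le2\|u_i-g_i\| .
\]
The triangle inequality now gives $\|g_i-F_{m_i}g_i\|\le4\|u_i-g_i\|$.
The function $F_{m_i}g_i$ is $g_i$ shifted by $2(m_i-\mu_i)$.
Squaring thus yields $H_i(m_i-\mu_i)\le16(1-a_i)$.

Combine this with \eqref{aff} for $x=\log\{(|j|+4)^2/(\delta\pi_M)\}$.
Since $\sum_j(|j|+4)^{-2}<1$, the resulting bounds hold for all $M$ and all $j$ with $y\in A_j$, with probability at least $1-\delta$. Take $j=J_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
We use twice that, for convex $K$ and $a\ge1$,
\begin{equation}\label{dilate}
\Vol(K+a\rho B)\le a^n\Vol(K+\rho B).
\end{equation}
This holds because $K\subseteq aK$ once $K$ is translated to contain $0$.

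\paradot{Upper bound}
Fix $M$, $W$, $x\ge0$ and $j$ with $v_ne^j>\Vol(K)$.
Write $A_j=K+\rho_jB$, $c=R_j/\rho_j\ge1$ and $b=h/c$.
Let $r(y)=y-\hat y$, and define
\[
G_\pm(y)=y\pm b\{y-\mu-c\,r(y)\}.
\]
The map $r$ is 1-Lipschitz and is the gradient of the convex function $\frac12{\rm dist}(\cdot,K)^2$.
Its derivative is therefore a.e.\ symmetric with eigenvalues in $[0,1]$.
Thus $\nabla G_\pm=I\pm D$, where $D$ is symmetric with eigenvalues in $[b-h,b]\subseteq[-h,h]$.
Both maps are Lipschitz and injective, and the product of their Jacobians is at least $(1-h^2)^n\ge e^{-2nh^2}$.
The area formula and the Cauchy--Schwarz inequality give, for every bounded Borel set $C$,
\begin{equation}\label{rev}
\Vol(C)^2\le e^{2nh^2}\,\Vol(G_+C)\,\Vol(G_-C).
\end{equation}

Let $\xi_j=2nh^2+3|\Delta_j|+2x$ and
\[
C_j=\{y\in A_j:\ \|y-\mu\|\le W,\ \|G_-(y)-\mu\|<We^{-\xi_j/n}\}.
\]
By definition, $\Vol(G_-C_j)\le v_nW^ne^{-\xi_j}$. For $y\in C_j$,
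\[
\|G_+(y)-\hat y\|=\|(1-h)r(y)+h\eps/c\|\le\rho_j\max(1,W/R_j).
\]
So \eqref{dilate} gives $\Vol(G_+C_j)\le v_n\max(R_j,W)^n\le v_nW^ne^{|\Delta_j|}$.
By \eqref{rev}, $\P_W(C_j)\le e^{-x-|\Delta_j|}$.

By \eqref{facts}, with conditional probability at least $1-4e^{-x}$, the response lies in no $C_j$ and $\Delta_J\ge-x$.
On this event put $\Lambda=(\PE_M-W^2)_+$.
Then $|\Delta_J|\le\Lambda/(2\tau^2)+x$, so
\[
\tau^2\xi_J\le2h^2W^2+\tfrac32\Lambda+5\tau^2x .
\]
At level $J$ we have $G_-(y)-\mu=(1-b)\eps+bg$ with $g=c_Mr(y)$.
Here $\|g\|\le R_J$ and $\eps-g=\tilde\mu_M-\mu$.
Since $b\le\frac12$, \eqref{par} gives
\[
\|\tilde\mu_M-\mu\|^2\le2\Lambda+\frac{4c_M\tau^2\xi_J}{h}\le c_M\Big\{8hW^2+\frac{7\Lambda+20\tau^2x}{h}\Big\}.
\]
Take $x=\log\{4/(\delta\pi_M)\}$, sum over $M$, and use $\|\eps\|\le W$ and \eqref{radius}. This proves (a).

\paradot{Construction for the lower bound}
We put fine ripples on a ball.
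Define $\omega\ge2$ by $\gamma=1/(3\omega^4)$, let $z\sim N(0,1)$, and put
\[
\psi(t)=\frac{t^2}2+\frac{\cos\omega t}{2\omega^2},\qquad\Psi(y)=\sum_i\psi(y_i),\qquad A=\{\Psi\le n\,\E\psi(z)\}.
\]
Since $\frac12\le\psi''\le\frac32$ and $\psi(0)<\E\psi(z)$, the set $A$ is a convex body with $0$ in its interior.
As $\E\cos\omega z>0$, a boundary point $p$ has $\|p\|^2\ge n-n/\omega^2\ge3n/4$. Hence
\[
\|\nabla\Psi(p)\|\ge\|p\|-\frac{\sqrt n}{2\omega}\ge\frac32\rho,\qquad\text{where }\rho=\frac25\sqrt n .
\]
Let $\nu$ be the outer unit normal at $p$.
If $\|w-(p-\rho\nu)\|\le\rho$, then $\|w-p\|^2\le-2\rho\,\nu^\top(w-p)$, and so
\[
\Psi(w)\le\Psi(p)+\|\nabla\Psi(p)\|\,\nu^\top(w-p)+\tfrac34\|w-p\|^2\le\Psi(p).
\]
Thus $p-\rho\nu$ belongs to the compact convex set $K=\{\theta:\theta+\rho B\subseteq A\}$, which is our model.
The convex set $K+\rho B$ lies in $A$ and contains its boundary, so it equals $A$.
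Every $\theta\in K$ has $\nu^\top(\theta-p)\le-\rho$, so $r(p)=\rho\nu$.

Now let $y\sim N(0,I_n)$, and let $p=ty$ with $t>0$ be on the boundary of $A$.
We have $\Psi(y)-\Psi(p)=O_\P(\sqrt n)$ and $\frac{d}{dt}\Psi(ty)\ge t\|y\|^2/2$.
Therefore $\|y-p\|=O_\P(1)$. Since $r$ and $\nabla\Psi$ are Lipschitz,
\begin{equation}\label{res}
\Big\|r(y)-\rho\frac{\nabla\Psi(y)}{\|\nabla\Psi(y)\|}\Big\|=O_\P(1).
\end{equation}

\paradot{The loss rank is small}
The variable $\zeta=\cos(\omega z)/(2\omega^2)$ lies in an interval of length $\omega^{-2}$. By Hoeffding's lemma,
\[
\Vol(A)\le e^{n\E\psi(z)}\int e^{-\Psi}=(2\pi e)^{n/2}\big(\E e^{\E\zeta-\zeta}\big)^n\le(2\pi e)^{n/2}e^{n/(8\omega^4)}.
\]
By \eqref{res}, $\|r(y)\|/\rho\to1$ in probability.
With \eqref{dilate} and $v_n^{2/n}\sim2\pi e/n$, this gives $\PE_M/n\le e^{1/(4\omega^4)}+o_\P(1)$, and $e^{1/(4\omega^4)}<1+\gamma$.
It also gives $c_M\le\sqrt{\PE_M}/\|r(y)\|\le3$ with probability tending to 1.

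\paradot{The error is large}
By \eqref{res} and the law of large numbers,
\[
\frac1n\min_c\|y-c\,r(y)\|^2\ \to\ \frac{\E\psi'(z)^2-(\E z\psi'(z))^2}{\E\psi'(z)^2}
\]
in probability.
Here $\psi'(z)=z-\sin(\omega z)/(2\omega)$ and $\E z\sin\omega z=\omega e^{-\omega^2/2}$.
For $\omega\ge2$ the denominator is at most $1+\frac1{32}$, and the numerator equals
\[
\frac1{4\omega^2}\Big(\frac{1-e^{-2\omega^2}}2-\omega^2e^{-\omega^2}\Big)\ge\frac1{10\omega^2}.
\]
The limit therefore exceeds $1/(11\omega^2)=\sqrt{3\gamma}/11>\sqrt\gamma/7$. This proves (b).
\end{proof}

\end{document}
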